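# Sharp Moment Counts for Hermitian Second-Order and Higher-Order Reduced Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian linear dynamical system of order $l\ge2$ with $m$ inputs, Freund's structure-preserving Krylov projection matches $2j$ moments at a real expansion point, with a model of dimension $mj$ if no deflation occurs. He left open the construction of structure-preserving models that are optimal in the Padé sense. We study this problem when the transfer function, without its feedthrough term, is nonsingular at the expansion point. We show that a Hermitian model of order $l$ and dimension $mj$ can always match $lj+1$ moments, and that no larger number can be guaranteed. We also give a lower bound, in terms of ranks and signatures of block Hankel matrices, on the dimension needed to match a given number of moments of a given system. For second-order systems, this bound determines the optimal number of moments in every dimension $n\ge2m$. For every order, it is attained up to $2m$ states. On a nonempty open set of moment sequences, the optimal number in dimension $mj$ is $2lj-l+1$. The models are not obtained by projection and need not be passive.

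## 1 Introduction

A reduced-order model is useful only if it is both small and accurate, and in many applications it must also have the same form as the system it replaces. For RCL circuits and vibrating structures, that form is a second-order equation with Hermitian coefficients. A common measure of accuracy is the number of moments, that is, Taylor coefficients of the transfer function, that the model reproduces. This leads to a basic question: how many moments can be matched once the form and the dimension of the model are fixed?

Freund [7, Theorem 2] proved that, for Hermitian systems of any order and a real expansion point, a structure-preserving projection built from $j$ block-Krylov steps matches $2j$ moments. A special case is due to Su and Craig [15], and broader projection frameworks are developed in [1, 8, 12]. The count $2j$ does not grow with the order of the system. Freund observed that his models are not optimal, and he posed structure-preserving true Padé reduction as an open problem [7, Section 10].

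It is known that more data can be matched when Hermitian structure is not imposed. Salimbahrami and Lohmann [13] reduce a first-order formulation and convert the result back to second-order form. Schulze, Unger, Beattie, and Gugercin [14] use the additional coefficient matrices of a structured model to interpolate additional data. In the symmetric case, the closest work is that of Dorschky, Reis, and Voigt [5] on balanced truncation. They show that signs attached to the real zeros can obstruct the conversion to second-order form, and they remove the obstruction by adding states. We use both of these ideas. To our knowledge, the optimal number of moments for Hermitian models has not been determined before.

In this paper, we address this question for systems of order $l\ge 2$ with $m$ inputs. We assume that the expansion point is real and that the transfer function, without its feedthrough term, is nonsingular there. We show that in dimension $mj$, the count $2j$ can always be replaced by $lj+1$, and that this is the best unconditional count (Theorem 1).

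For an individual system, much more may be possible. We define an integer $\rho(q)$ from the first $q$ moments and prove that, for $q>l$, the least dimension $n_*(q)$ of a Hermitian model matching them satisfies
$$
m+\rho(q)\le n_*(q)\le 3m+\rho(q)
$$
(Theorem 4). For $l=2$, the lower bound is exact whenever $\rho(q)\ge m$. Under our assumptions, this solves Freund's problem for second-order systems in all dimensions $n\ge2m$ (Theorem 2). For generic moments and odd $q-l\ge 3$, the gap is at most $\lceil m/2\rceil$, and it vanishes for $l\le 3$ (Theorem 3). In particular, on a nonempty open set of moment sequences, the optimal count in dimension $mj$ is $2lj-l+1$.

Section 2 describes the systems and recalls Freund's theorem. In Section 3, we reduce moment matching to a partial realization problem and derive the lower bound. Section 4 establishes the count $lj+1$. Second-order and higher-order Padé models are treated in Sections 5 and 6. Section 7 contains two examples, and Section 8 lists some remaining questions.

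We use the following notation. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Systems and models have entries in $\mathbb F$, so real systems receive real models. For a Hermitian matrix $M$, the numbers of positive and negative eigenvalues are $\nu_+(M)$ and $\nu_-(M)$. For a rational matrix $F$, we set $F^*(z):=F(\bar z)^H$, call $F$ Hermitian if $F^*=F$, and write $[F]_-$ for its strictly proper part. Finally, $\mathcal Q_r$ is the set of Hermitian $r\times r$ matrix polynomials of degree $l$ with nonsingular leading coefficient.

## 2 Hermitian systems and Padé-type models

In this section, we specify the systems and the models that we admit.

### 2.1 Higher-order and special second-order systems

A *Hermitian system of order $l$* and dimension $N$ has the form
$$
P\Bigl(\frac{d}{dt}\Bigr)x=Bu,\qquad y=Du+B^Hx,\qquad P(s)=\sum_{i=0}^l s^iP_i,
$$
where $P_i=P_i^H\in\mathbb F^{N\times N}$ and $B\in\mathbb F^{N\times m}$. As in [7], $P_l$ may be singular. Our models retain $D$, so we set $D=0$. The transfer function is then $H(s)=B^HP(s)^{-1}B$. Our standing assumption is
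$$
l\ge2,\qquad s_0\in\mathbb R,\qquad P(s_0)\text{ and }H(s_0)\text{ are nonsingular}. \tag{1}
$$

A Hermitian *special second-order system* in the sense of [7] has the transfer function
$$
B^H\bigl(sP_1+P_0+s^{-1}P_{-1}\bigr)^{-1}B=sH(s),
$$
where $H$ belongs to $P(s)=s^2P_1+sP_0+P_{-1}$. If $s_0\ne0$, matching $q$ moments of $sH$ is equivalent to matching $q$ moments of $H$. All our results for $l=2$ therefore apply to these systems when $s_0\neq0$.

The matrix $H(s_0)$ is nonsingular whenever $P(s_0)$ is definite and $B$ has full column rank, which is the usual situation for RCL circuits with $s_0>0$.

### 2.2 Padé-type and Padé models

A *model* is a Hermitian system $(\tilde P,\tilde B)$ of order $l$ with $m$ inputs and with $\tilde P(s_0)$ nonsingular. It *matches $q$ moments* if its transfer function satisfies
$$
\tilde H(s)=H(s)+\mathcal O\bigl((s-s_0)^q\bigr).
$$
It is a *Padé model* if no model of the same dimension matches more moments. We denote by $n_*(q)$ the least dimension of a model that matches $q$ moments. Adding decoupled states gives such a model in every larger dimension.

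The first-order formulations in [7] represent the transfer function as $\mathcal L(I+(s-s_0)\mathcal M)^{-1}\mathcal R$. Set
$$
n(j):=\operatorname{rank}\,[\,\mathcal R\ \ \mathcal M\mathcal R\ \cdots\ \mathcal M^{j-1}\mathcal R\,]\le mj.
$$
The case $n(j)<mj$ is called deflation. Freund's theorem states that the projected model of dimension $n(j)$ matches $2j$ moments, provided it is nonsingular at $s_0$. In our notation, it gives
$$
n_*(2j)\le n(j). \tag{2}
$$

We remark that a singular $H(s_0)$ can be handled at a cost of $m$ states. Appending a diagonal block $\pm\tau^{-1}I_m$ to $P$ and a block $I_m$ to $B$ adds $\pm\tau I$ to the transfer function. Hence the values of $n_*(q)$ for $H$ and $H+\tau I$ differ by at most $m$, and $H+\tau I$ satisfies (1) for all but finitely many real $\tau$.

## 3 Key relations

The relevant data are the moments of $H^{-1}$. We write
$$
H(s)^{-1}=\sum_{i\ge0}y_i(s-s_0)^i,\qquad g_i:=-y_{l+1+i}.
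$$
These matrices are Hermitian. For $q\ge l+1$, we set
$$
\kappa:=q-l-1,\qquad g:=(g_0,\dots,g_{\kappa-1}).
$$

### 3.1 Elimination of the port variables

**Lemma 1.** *Let $q\ge l+1$. A model matching $q$ moments has dimension at least $m$. There is such a model of dimension $m+r$ if and only if there are $Q\in\mathcal Q_r$ and an $r\times m$ matrix polynomial $C$ with*
$$
[C^*Q^{-1}C]_-=\sum_{i<\kappa}g_iz^{-i-1}+\mathcal O(z^{-\kappa-1}). \tag{3}
$$

*Proof.* Put $z=1/(s-s_0)$. A model matches $q$ moments if and only if
$$
z^l\tilde H^{-1}=\sum_{i=0}^ly_iz^{l-i}-\sum_{i<\kappa}g_iz^{-i-1}+\mathcal O(z^{-\kappa-1}). \tag{4}
$$
In that case $\tilde H(s_0)$ is nonsingular, so $\tilde B$ has rank $m$. After a congruence, we can write
$$
\tilde B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad
z^l\tilde P(s_0+1/z)=\begin{bmatrix}R&C^*\\C&Q\end{bmatrix}. \tag{5}
$$
The leading coefficient of $Q$ is the trailing block of $\tilde P(s_0)$. It is nonsingular because the leading block $\tilde H(s_0)$ of $\tilde P(s_0)^{-1}$ is. Now $z^l\tilde H^{-1}=R-C^*Q^{-1}C$, and (3) follows.

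Conversely, assume (3). Reducing $C$ modulo $Q$ does not change $[C^*Q^{-1}C]_-$, so we may assume $\deg C<l$. The polynomial part of $C^*Q^{-1}C$ then has degree at most $l-2$. Let $R$ be the sum of this part and $\sum_{i\le l}y_iz^{l-i}$. Then (5) defines a model that satisfies (4). Its matrix $\tilde P(s_0)$ is block diagonal with nonsingular blocks. ∎

### 3.2 Prescribing residues

Since $C$ is unrestricted, only spectral information about $Q$ matters.

**Lemma 2.** *Let $Q\in\mathcal Q_r$, and let $G$ be a strictly proper Hermitian $m\times m$ rational matrix over $\mathbb F$. Assume that $G$ and $Q^{-1}$ have only simple poles, and that*
$$
\operatorname{rank}\operatorname{Res}_\lambda G\le\operatorname{rank}\operatorname{Res}_\lambda Q^{-1}\quad(\lambda\notin\mathbb R),\qquad
\nu_\pm(\operatorname{Res}_\lambda G)\le\nu_\pm(\operatorname{Res}_\lambda Q^{-1})\quad(\lambda\in\mathbb R).
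$$
*Then $G=[C^*Q^{-1}C]_-$ for a matrix polynomial $C$ over $\mathbb F$.*

*Proof.* At each pole $\lambda$ of $Q^{-1}$, we need
$$
C(\bar\lambda)^H\,(\operatorname{Res}_\lambda Q^{-1})\,C(\lambda)=\operatorname{Res}_\lambda G.
$$
For real $\lambda$, this is solvable over $\mathbb F$ by Sylvester's law of inertia. For nonreal $\lambda$, the equations at $\lambda$ and $\bar\lambda$ are adjoint to each other. If $\mathbb F=\mathbb C$, the values $C(\lambda)$ and $C(\bar\lambda)$ are independent, and the rank condition suffices. If $\mathbb F=\mathbb R$, we must have $C(\bar\lambda)^H=C(\lambda)^T$. Both residues are then complex symmetric, and such matrices are classified under $T$-congruence by their rank. Lagrange interpolation of the chosen values gives $C$. ∎

### 3.3 Hermitian partial realizations

In this subsection, $g$ is any sequence of $\kappa\ge0$ Hermitian $m\times m$ matrices. Let $\Gamma_{a,b}=[g_{i+i'}]_{0\le i<a,\,0\le i'<b}$, and let $\gamma_{a,b}$ be its rank, which is $0$ for an empty matrix.

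Let $\delta(g)$ be the least size of a square matrix $T$ such that $g_i=LT^iX$ for all $i<\kappa$ and some $L$, $X$. The partial realization theorem of Kalman and Tether [10, 16] states that
$$
\delta(g)=\sum_{a+b=\kappa+1}\gamma_{a,b}-\sum_{a+b=\kappa}\gamma_{a,b}. \tag{6}
$$
With $k=\lceil\kappa/2\rceil$, we define
$$
\sigma(g):=\nu_+(\Gamma_{k,k})-\nu_-(\Gamma_{k,k}),\qquad \pi(g):=\tfrac12\bigl(\delta(g)+\sigma(g)\bigr).
$$
From these definitions and $\delta(g)\ge\gamma_{k,k}$, we get
$$
\pi(g)+\pi(-g)=\delta(g),\qquad \pi(g)\ge\nu_+(\Gamma_{k,k}). \tag{7}
$$

A *triple* $(E,T,X)$ of dimension $d$ consists of $E,T\in\mathbb F^{d\times d}$ and $X\in\mathbb F^{d\times m}$ with $E=E^H$ and $ET=T^HE$. It is *regular* if $E$ is nonsingular, and it *realizes* $g$ if $X^HET^iX=g_i$ for $i<\kappa$. We write $\mathcal K_a$ for the range of $[X\ \ TX\ \cdots\ T^{a-1}X]$, and we call the triple *controllable* if $\mathcal K_d=\mathbb F^d$.

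The next lemma is a finite-data version of known signature bounds for symmetric realizations; compare [9].

**Lemma 3.** *(a) Every triple that realizes $g$ satisfies $\pi(\pm g)\le\min\{\nu_\pm(E),\dim\mathcal K_k\}$, where $k=\lceil\kappa/2\rceil$.*

*(b) There is a regular controllable triple of dimension $\delta(g)$ that realizes $g$. It satisfies $\nu_\pm(E)=\pi(\pm g)$.*

*Proof.* (a) The kernel of $E$ is $T$-invariant. After passing to the quotient, we may assume that $E$ is nonsingular. On $\mathcal K_k$, the form $E$ has $\nu_\pm:=\nu_\pm(\Gamma_{k,k})$ positive and negative squares, and a radical of some dimension $\nu_0$. By adjoining vectors dual to a basis of the radical, we obtain a nondegenerate subspace $\mathcal W\supseteq\mathcal K_k$ with $\nu_\pm+\nu_0$ positive and negative squares.

Let $T'$ be the $E$-orthogonal compression of $T$ to $\mathcal W$. It is selfadjoint for $E$, and $T'^aX=T^aX$ for $a<k$. Hence $X^HET'^iX=X^HET^iX$ for $i\le2k-1$, and so $\delta(g)\le\nu_++\nu_-+2\nu_0$. This gives $\pi(\pm g)\le\nu_\pm+\nu_0$, which implies (a).

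(b) We first extend $g$ by a Hermitian matrix $g_\kappa$ without increasing $\delta$. By (6), appending an arbitrary matrix $g_\kappa$ increases $\delta$ by
$$
\sum_{a+b=\kappa+2,\ a,b\ge1}\bigl(\gamma_{a,b}-\gamma_{a-1,b}-\gamma_{a,b-1}+\gamma_{a-1,b-1}\bigr).
$$
Each summand is the rank of the pairing $v^H\Gamma_{a,b}u$, where $u\in\ker\Gamma_{a-1,b}$ and $v\in\ker\Gamma_{a,b-1}^H$. These kernels do not depend on $g_\kappa$. The matrices $g_\kappa$ that preserve $\delta$ therefore form an affine space. This space is nonempty, since a minimal realization supplies an element. It is closed under conjugate transposition, since this operation preserves $\delta$. By averaging, it contains a Hermitian matrix.

Repeating this step gives an infinite Hermitian sequence whose Hankel matrix has rank at most $\delta(g)$. This matrix defines a Hermitian form on $\mathbb F[z]^m$, and multiplication by $z$ is selfadjoint for it. On the quotient by the radical, the form, multiplication by $z$, and the classes of the constant unit vectors constitute a regular controllable triple that realizes $g$. Its dimension is at most $\delta(g)$, and hence equal to $\delta(g)$. The last claim follows from (a) and (7). ∎

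### 3.4 A lower bound

As in the Hermite–Sylvester method of counting real roots, we weight the data by polynomials. For a nonzero real polynomial $w(z)=\sum_aw_az^a$ of degree $p$, let $wg$ be the sequence
$$
(wg)_i:=\sum_aw_ag_{i+a},\qquad0\le i<\kappa-p,
$$
which is empty if $p\ge\kappa$. If $(E,T,X)$ realizes $g$, then $(Ew(T),T,X)$ realizes $wg$. We set $c_p:=\lceil(l+p)/2\rceil$ and
$$
\rho(q):=\max\left\{\Bigl\lceil\frac{\delta(g)}l\Bigr\rceil,\ \max_{w\neq0,\ \deg w\le l-2}\Bigl\lceil\frac{\pi(wg)}{c_{\deg w}}\Bigr\rceil\right\}. \tag{8}
$$
This integer depends only on the first $q$ moments.

**Proposition 1.** *Under (1), we have $n_*(q)\ge m+\rho(q)$ for all $q\ge l+1$.*

*Proof.* Let $Q\in\mathcal Q_r$ and $C$ satisfy (3). We use the standard Hermitian linearization of $Q$; compare [6]. The space $\mathbb F[z]^r/Q\,\mathbb F[z]^r$ is represented by the vector polynomials of degree less than $l$, and it has dimension $lr$. Let $E$ be the form that assigns to $u,v$ the coefficient of $z^{-1}$ in the expansion of $u^*Q^{-1}v$ at infinity. Let $T$ be multiplication by $z$, and let $X$ be the class of $C$. By (3), this triple realizes $g$. Hence $\delta(g)\le lr$.

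Let $\deg w=p\le l-2$ and $b=\lfloor(l-p)/2\rfloor$. If $u$ and $v$ have degree less than $b$, then $wu^*Q^{-1}v=\mathcal O(z^{-2})$. Thus the form $Ew(T)$ vanishes on a subspace of dimension $br$. By Lemma 3(a),
$$
\pi(wg)\le\nu_+(Ew(T))\le(l-b)r=c_pr.
$$
Therefore $r\ge\rho(q)$. ∎

## 4 Matching $lj+1$ moments

Our first improvement of (2) requires no assumption beyond (1).

**Theorem 1.** *Assume (1), and let $j\ge1$. There is a model of dimension $mj$ with*
$$
\tilde H(s)=H(s)+\mathcal O\bigl((s-s_0)^{lj+1}\bigr).
$$
*For all $l\ge2$ and $m,j\ge1$, there is a system satisfying (1) for which no model of dimension $mj$ matches $lj+2$ moments.*

*Proof.* Here $\kappa=l(j-1)$. Choose real polynomials $f_1,\dots,f_{j-1}$ of degree $l$, each with at most one real root, whose product $f$ has simple roots. Let $Z$ be the polynomial part of $f(z)\sum_{i<\kappa}g_iz^{-i-1}$. Since $\deg f=\kappa$,
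$$
G:=Z/f=\sum_{i<\kappa}g_iz^{-i-1}+\mathcal O(z^{-\kappa-1}).
$$
Set $Q=\operatorname{diag}(f_1J_1,\dots,f_{j-1}J_{j-1})$, where each $J_a$ is a diagonal $m\times m$ matrix with diagonal entries $\pm1$. If $f_a$ has a real root $\lambda$, we choose $J_a$ such that
$$
\nu_\pm\bigl(J_a/f_a'(\lambda)\bigr)\ge\nu_\pm(\operatorname{Res}_\lambda G).
$$
Otherwise we take $J_a=I$. The residue of $Q^{-1}$ at every root of $f$ has rank $m$. Lemmas 2 and 1 now give a model of dimension $m+m(j-1)$.

This construction uses only the matrices $y_0,\dots,y_{lj}$. It therefore also shows that every finite sequence of Hermitian matrices $y_i$ with $y_0$ nonsingular belongs to some system. Choose a system with $g_0=\dots=g_{\kappa-1}=0$ and $g_\kappa=I$. By (6), these $\kappa+1$ terms have $\delta=m(\kappa+1)>lm(j-1)$. Proposition 1 gives $n_*(lj+2)>mj$. ∎

Without deflation, this model has the same dimension as Freund's. We return to deflation in Subsection 6.4.

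## 5 Padé models of second-order systems

In this section, $l=2$. Only constant weights occur in (8), and so
$$
\rho(q)=\max\{\pi(g),\pi(-g)\}=\tfrac12\bigl(\delta(g)+|\sigma(g)|\bigr).
$$
We first establish a proposition of the type used in the inverse symmetric quadratic eigenvalue problem [6, 11]. We include a proof because we need it over both fields and for arbitrary Jordan structure.

**Proposition 2.** *Let $E,T\in\mathbb F^{2r\times2r}$, $r\geq1$, satisfy $E=E^H$, $\nu_\pm(E)=r$, and $ET=T^HE$. If every eigenvalue of $T$ has geometric multiplicity at most $r$, then there is $U\in\mathbb F^{2r\times r}$ such that $U^HEU=0$ and $U^HETU$ is nonsingular.*

*Proof.* Choose an eigenvector $v_\lambda$ for each eigenvalue $\lambda\in\mathbb C$. On $\mathbb F^{2r}$, regarded as a real vector space, consider the quadratic forms
$$
\varphi(x)=x^HEx,\qquad\psi(x)=x^HETx,\qquad\psi_\lambda(x)=|v_\lambda^HEx|^2.
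$$
Since $T$ is not scalar, $\psi$ is not a multiple of $\varphi$. Neither is $\psi_\lambda$, which is nonzero and semidefinite.

If $\mathbb F=\mathbb R$ and $r=1$, then $\varphi=x_1x_2$ in suitable coordinates. The form $\psi$ cannot vanish on both axes, and we are done. In all other cases, $\varphi$ is irreducible and changes sign. Every real polynomial that vanishes on its zero set is then divisible by $\varphi$ [2, Theorem 4.5.1]. Applying this to $\psi\prod_\lambda\psi_\lambda$, we find $x$ with
$$
x^HEx=0,\qquad x^HETx\ne0,\qquad v_\lambda^HEx\ne0\quad\text{for all }\lambda.
$$
This settles $r=1$, and we proceed by induction.

Let $r\ge2$. The plane spanned by $x$ and $Tx$ has one positive and one negative square. Its $E$-orthogonal complement $\mathcal W$ has $r-1$ of each. Let $T'$ be the $E$-orthogonal compression of $T$ to $\mathcal W$.

Suppose that $T'u=\lambda u$, after complexifying if necessary. Then $(T-\lambda I)u=\alpha x+\beta Tx$, and multiplication by $x^HE$ gives $\beta=0$. If $\lambda$ is not an eigenvalue of $T$, then $u$ is a multiple of $(T-\lambda I)^{-1}x$. If $\lambda$ is an eigenvalue of $T$, then so is $\bar\lambda$, and multiplication by $v_{\bar\lambda}^HE$ gives $\alpha=0$. In this case, $u$ lies in the proper subspace of $\ker(T-\lambda I)$ defined by $x^HEu=0$.

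All geometric multiplicities of $T'$ are thus at most $r-1$. Induction gives a matrix $U'$ with columns in $\mathcal W$, and $U=[x\ \ U']$ has the required properties. ∎

The main result of this section involves no genericity assumption.

**Theorem 2.** *Assume (1) with $l=2$, and let $n\ge2m$ and $q\ge3$. A model of dimension $n$ that matches $q$ moments exists if and only if*
$$
\delta(g)+|\sigma(g)|\le2(n-m),\qquad g=(g_0,\dots,g_{q-4}). \tag{9}
$$
*In particular, $n_*(q)=m+\rho(q)$ whenever $\rho(q)\ge m$.*

*Proof.* Necessity is Proposition 1. Assume (9), and set $r=n-m$. The triple of Lemma 3(b) has $\nu_\pm(E)\le r$. Since it is controllable, the geometric multiplicities of $T$ are at most $m\le r$. We append diagonal entries $\pm1$ to $E$, new distinct real eigenvalues to $T$, and zero rows to $X$, until $\nu_\pm(E)=r$. The enlarged triple still realizes $g$.

Take $U$ from Proposition 2, and put $A=U^HETU$. The matrix $[U\ \ TU]$ is nonsingular, because its Gram matrix with respect to $E$ has a zero leading block and off-diagonal blocks $A$. Hence we can write
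$$
T^2U+TUA_1+UA_0=0,\qquad X=UC_0+TUC_1.
$$
Let
$$
F(z)=U^HE(zI-T)^{-1}U=Az^{-2}+\mathcal O(z^{-3}).
$$
By the first identity, all negative powers in $F(z)(z^2I+zA_1+A_0)$ vanish, so this product equals $A$. As $F$ is Hermitian, $Q:=F^{-1}$ belongs to $\mathcal Q_r$.

With $C=C_0+zC_1$, the second identity shows that the coefficient of $z^{-i-1}$ in $C^*FC$ is $X^HET^iX$ for all $i\ge0$. Thus (3) holds, and Lemma 1 applies. ∎

Applied with the largest $q$ that satisfies (9), this proof constructs a Padé model. If (9) holds for all $q$, a sufficiently large $q$ gives a model that reproduces $H$ exactly.

## 6 Padé models of higher-order systems

We now allow any $l\ge2$ and show that the bound of Proposition 1 is nearly attained.

### 6.1 Triples with simple eigenvalues

The following construction distributes the real eigenvalues among diagonal entries according to their signs. Borodzik and Friedl [3] use signature functions in a similar way to find small diagonal representatives of real Blanchfield forms. Here the degree of each entry must also be controlled.

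**Proposition 3.** *Let $(E,T,X)$ be a regular triple of dimension $d\le lr$ such that $T$ has simple eigenvalues and*
$$
\nu_+(Ew(T))\le c_{\deg w}\,r \tag{10}
$$
*for all nonzero real polynomials $w$ of degree at most $l-2$. Then there are $Q\in\mathcal Q_r$ and a matrix polynomial $C$ of degree less than $l$ with*
$$
[C^*Q^{-1}C]_-=X^HE(zI-T)^{-1}X.
$$

*Proof.* We may assume $r\ge1$. Since $c_p\ge l$ for $p\ge l-1$, inequality (10) holds for all $w\neq0$.

Let $\lambda_1<\dots<\lambda_e$ be the real eigenvalues of $T$, with eigenvectors $v_i$. Eigenvectors for $\lambda$ and $\mu$ are $E$-orthogonal unless $\mu=\bar\lambda$. Hence $\varepsilon_i:=\operatorname{sign}(v_i^HEv_i)$ is $\pm1$. All residues of $X^HE(zI-T)^{-1}X$ have rank at most one, and the residue at $\lambda_i$ is semidefinite with sign $\varepsilon_i$.

*Step 1: an inequality for sign patterns.* Let $e\ge1$ and $\omega\in\{\pm1\}^e$. Put $\omega_{e+1}=(-1)^l\omega_1$, and let $p'$ be the number of $i\le e$ with $\omega_i\ne\omega_{i+1}$. Then $p'\equiv l\pmod2$.

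Choose $w$ with $\operatorname{sign}w(\lambda_i)=\omega_i$, having one simple root in each gap $(\lambda_i,\lambda_{i+1})$ where $\omega$ changes sign and no other roots. Its degree is $p'$ or $p'-1$, so $c_{\deg w}=(l+p')/2$. Each conjugate pair of nonreal eigenvalues contributes one positive square to $Ew(T)$. Therefore $2\nu_+(Ew(T))=d+\sum_i\omega_i\varepsilon_i$, and (10) becomes
$$
\sum_{i=1}^e\omega_i\varepsilon_i\le lr-d+p'r. \tag{11}
$$

*Step 2: completing the signs to a closed walk.* Call a walk on $\{0,\dots,r\}$ with steps $\pm1$ *closed* if it leads from some $a$ to $a$ when $l$ is even, or from some $a$ to $r-a$ when $l$ is odd. The number of steps of a closed walk is congruent to $lr$ modulo $2$. We claim that inserting at most $lr-d$ signs into $\varepsilon_1,\dots,\varepsilon_e$ produces the steps of a closed walk.

Start at $a$ and apply the steps $\varepsilon_i$, but stay in place whenever a step would leave $\{0,\dots,r\}$. Call such a step *blocked*, and let $\Phi(a)$ be the final position. The walks from $a$ and $a+1$ remain adjacent until one of them is blocked, and then they merge. Hence $\Phi(a+1)-\Phi(a)\in\{0,1\}$.

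For even $l$, the monotone map $\Phi$ has a fixed point. For odd $l$, the function $a+\Phi(a)-r$ rises from a nonpositive to a nonnegative value in increments of $1$ or $2$. Suppose that it skips zero between $a$ and $a+1$. Then the walk from $a$ is never blocked and ends at $r-a-1$, so one more step closes it. In this case $e+1\equiv lr$ and $e\equiv d$ modulo $2$. Thus $lr-d\ge1$, and the claim holds.

In all remaining cases, there is $a$ with $\Phi(a)=a$ for even $l$, or $\Phi(a)=r-a$ for odd $l$. Let $b$ be the number of blocked steps from this $a$. Inserting $-\varepsilon_i$ before each blocked step $i$ gives a closed walk. It remains to prove $b\le lr-d$ when $b>0$.

Extend the signs by $\varepsilon_{i+e}=(-1)^l\varepsilon_i$, and extend the set of blocked indices with period $e$. Let $\omega_i$ be the sign of the first blocked step with index at least $i$. Let $x_i+r/2$ be the position after $i$ steps. Then $x_e\omega_{e+1}=x_0\omega_1$, and summation by parts gives
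$$
\sum_{i=1}^e\omega_i\varepsilon_i=b+\sum_{i=1}^e\omega_i(x_i-x_{i-1})=b+\sum_{i=1}^ex_i(\omega_i-\omega_{i+1}).
$$
If $\omega_i\ne\omega_{i+1}$, then step $i$ is blocked and $x_i=\omega_ir/2$. The right-hand side therefore equals $b+p'r$. By (11), $b\le lr-d$.

*Step 3: splitting the walk.* Let $e'\le lr-(d-e)$ be the number of steps of the closed walk. Write the walk as a sum of $r$ paths with values in $\{0,1\}$, exactly one of which changes at each step. This is possible because an upward step can be assigned to any path at $0$, and a downward step to any path at $1$.

The *length* of a path is its number of changes. Call a path *exceptional* if its length is not congruent to $l$ modulo $2$. For even $l$, exceptional paths lead from $0$ to $1$ or from $1$ to $0$. For odd $l$, they lead from $0$ to $0$ or from $1$ to $1$. Since the walk is closed, the two kinds are equally numerous, and we pair them.

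If two paired paths are not both constant, they agree just before or just after a change in one of them. Exchanging their tails at that time makes both nonexceptional. So there is a decomposition whose exceptional paths consist of pairs of constant paths, one at $0$ and one at $1$. Such pairs occur only for odd $l$. Among these decompositions, choose one that minimizes the sum of the squared lengths.

Suppose that a path $A$ has length greater than $l$, and hence at least $l+2$. Since $e'\le lr$, another path $A'$ has length less than $l$.

If $A'$ is exceptional, transfer the first two changes of $A$ to $A'$ and its partner. The upward change goes to the path at $0$, and the downward change to the path at $1$. All three lengths are then odd, and the sum of squares has decreased.

If $A'$ is nonexceptional, the two lengths differ by at least $4$. Let $\Delta(t)$ be the number of changes of $A$ up to time $t$, minus that of $A'$. There is $\theta\in\{0,1\}$ such that the paths agree exactly when $\Delta(t)\equiv\theta\pmod 2$. Choose $t_1<t_2$ with $\Delta(t_1)=\theta$ and $\Delta(t_2)=\theta+2$. Exchanging the paths between these times moves two changes from $A$ to $A'$, and the sum of squares again decreases.

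Both cases contradict minimality, so all lengths are at most $l$.

*Step 4: construction of $Q$.* Attach increasing real numbers to the $e'$ steps, with $\lambda_i$ attached to the original step $\varepsilon_i$.

For each nonexceptional path, take a real polynomial of degree $l$ whose real roots are exactly the numbers attached to its changes. Its other roots form conjugate pairs. The changes of the path alternate in sign, and so do the residues of the reciprocal polynomial at its real roots. We choose the sign of the polynomial so that these signs agree.

For each pair of exceptional paths, take a monic polynomial $f_1+\mathrm if_2$ of degree $l$, with $f_1,f_2$ real and all roots in the open upper half-plane. Form the block
$$
\begin{bmatrix}f_1&f_2\\f_2&-f_1\end{bmatrix},
$$
which has determinant $-(f_1^2+f_2^2)$ and leading coefficient $\operatorname{diag}(1,-1)$.

The direct sum $Q$ of all these polynomials and blocks belongs to $\mathcal Q_r$. Its determinant has $(lr-e')/2\ge(d-e)/2$ pairs of nonreal roots, which we are free to choose. We take them distinct and include the nonreal eigenvalues of $T$. Then $\det Q$ has simple roots, and Lemma 2 gives $C$. Finally, we reduce $C$ modulo $Q$. ∎

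### 6.2 The generic case

**Theorem 3.** *Assume (1), and let $q=l+1+2k$ with $k\ge1$. Assume that $E:=\Gamma_{k,k}$ is nonsingular and that $T:=E^{-1}[g_{a+b+1}]_{0\le a,b<k}$ has simple eigenvalues. Then:*

*(a) $n_*(q)\le m+\rho(q)+\lceil m/2\rceil$, and $n_*(q)=m+\rho(q)$ if $l\le3$.*

*(b) $n_*(q)\le m+\bigl\lceil km/\lceil l/2\rceil\bigr\rceil$, with equality if $E$ is definite.*

*(c) $n_*(q)\ge m+\lceil km/l\rceil$, with equality if $T$ has at most one real eigenvalue.*

*Proof.* Let $X$ be the first block column of $I_{km}$. Then $[X\ \cdots\ T^{k-1}X]=I$, so $(E,T,X)$ realizes $g$ and $\delta(g)=km$. By Proposition 3 and Lemma 1, we have $n_*(q)\le m+r$ whenever $km\le lr$ and (10) holds.

(a) Let $\deg w=p\le l-2$. Deleting the last $\min\{k,\lfloor p/2\rfloor\}$ block rows and columns of $Ew(T)$ leaves the largest square block Hankel matrix of $wg$. By (7) and eigenvalue interlacing,
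$$
\nu_+(Ew(T))\le\pi(wg)+m\lfloor p/2\rfloor\le c_p\,\rho(q)+m\lfloor p/2\rfloor.
$$
The last term is at most $c_pm/2$, and it vanishes if $l\le3$. Together with Proposition 1, this proves (a).

(b) If $c_0r\ge km$, then $km\le lr$ and (10) are both immediate. If $E$ is definite, then $\pi(g)\ge km$ or $\pi(-g)\ge km$, and Proposition 1 gives equality.

(c) The inequality follows from Proposition 1. If $T$ has at most one real eigenvalue and $km\le lr$, then $\nu_+(Ew(T))\le\lceil km/2\rceil\le c_0r$ for all $w$. ∎

The hypotheses on $E$ and $T$ say that certain polynomials in the $g_i$ do not vanish. They can be met with any simple spectrum that is closed under conjugation and with any signs $\varepsilon_i$. Indeed, take a pair $(E_0,T_0)$ of size $km$ with these data and a cyclic vector $x$ of $T_0$, and set
$$
X_0=[x\ \ T_0^kx\ \cdots\ T_0^{(m-1)k}x].
$$
Then $W=[X_0\ \cdots\ T_0^{k-1}X_0]$ is nonsingular, and the sequence realized by $(E_0,T_0,X_0)$ has $E=W^HE_0W$ and $T=W^{-1}T_0W$. The hypotheses thus hold for generic moments, and the equality cases in (b) and (c) occur on nonempty open sets.

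For dimension $mj$ with $j\ge2$, this has two consequences.

First, take $k=\lceil l/2\rceil(j-1)$ in (b). For generic moments, one can match $lj+1$ of them if $l$ is even and $(l+1)j$ if $l$ is odd. By Proposition 1, these counts are optimal on the open set where $\Gamma_{k+1,k+1}$ is definite.

Second, take $k=l(j-1)$ in (c). On a nonempty open set of moment sequences, there is a model with
$$
\tilde H(s)=H(s)+\mathcal O\bigl((s-s_0)^{2lj-l+1}\bigr).
$$
By Proposition 1, it is a Padé model whenever $\Gamma_{k+1,k+1}$ is nonsingular.

### 6.3 The general case

To remove all genericity assumptions, we separate multiple eigenvalues by a small feedback and then undo the feedback with $m$ additional states. We need a Hermitian version of a standard fact about output feedback [4].

**Lemma 4.** *Let $(E,T,X)$ be a regular controllable triple. There are arbitrarily small nonsingular Hermitian matrices $K\in\mathbb F^{m\times m}$ such that $T_K:=T-XKX^HE$ has simple eigenvalues.*

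*Proof.* Let $\mathcal S$ be the complex span of the Hermitian matrices over $\mathbb F$. It consists of all complex matrices if $\mathbb F=\mathbb C$, and of the complex symmetric ones if $\mathbb F=\mathbb R$. Consider the map $(K,\lambda,v)\mapsto(\lambda I-T_K)v$ for $K\in\mathcal S$, $\lambda\in\mathbb C$, and $v\ne0$.

At a zero of this map, suppose that $u^H\ne0$ annihilates the range of the derivative. Then
$$
u^H(\lambda I-T_K)=0,\qquad (u^HX)\,K'\,(X^HEv)=0\quad\text{for all }K'\in\mathcal S.
$$
The second condition forces $u^HX=0$ or $X^HEv=0$. Accordingly, $u^H$ or $v^HE$ is a left eigenvector of $T$ that annihilates $X$. This contradicts controllability, so zero is a regular value.

By the parametric form of Sard's theorem, there is $K\in\mathcal S$ for which zero is a regular value of $(\lambda,v)\mapsto(\lambda I-T_K)v$. For every eigenpair of this $T_K$, the vector $v$ and the range of $\lambda I-T_K$ span the whole space. Hence all its eigenvalues are simple.

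The discriminant of the characteristic polynomial of $T_K$, multiplied by $\det K$, is therefore a nonzero polynomial on $\mathcal S$. It cannot vanish on an open set of Hermitian matrices. ∎

**Theorem 4.** *Assume (1). For every $q\ge l+1$,*
$$
m+\rho(q)\le n_*(q)\le3m+\rho(q).
$$

*Proof.* Only the upper bound remains to be shown. Let $(E,T,X)$ be the triple of Lemma 3(b), of dimension $d=\delta(g)$. Put $G(z)=X^HE(zI-T)^{-1}X$ and $r=\rho(q)+m$. Then $d\le lr$.

Let $\deg w=p\le l-2$. We first show that
$$
\delta(g)\le\delta(wg)+mp. \tag{12}
$$
Let $Z_w$ be the polynomial part of $wG$. Let $G_w$ be a strictly proper function of McMillan degree $\delta(wg)$ whose expansion begins with $wg$. Then $(Z_w+G_w)/w=G+\mathcal O(z^{-\kappa-1})$. The left-hand side is strictly proper and has McMillan degree at most $\delta(wg)+mp$, which proves (12).

Using Lemma 3(a), (7), (12), and $p\le c_p$, we obtain
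$$
\nu_-(Ew(T))\ge\delta(wg)-\pi(wg)\ge d-mp-c_p\,\rho(q)\ge d-c_pr. \tag{13}
$$

Choose a monic real polynomial $f$ of degree $l$ that is coprime to the characteristic polynomial $\chi$ of $T$. Note that $\chi$ is real, since $T$ is similar to $T^H$. For Hermitian $K$, set
$$
E'=Ef(T),\qquad T_K=T-XKX^HE',\qquad E_K=E'f(T_K).
$$
At $K=0$, the matrix $E_Kw(T_K)$ equals $f(T)^HEw(T)f(T)$, which is congruent to $Ew(T)$. For each $p\le l-2$, the polynomials of degree at most $p$ with coefficient norm one form a compact set. Since $c_p$ is nondecreasing in $p$ and $\nu_-$ is lower semicontinuous, (13) implies
$$
\nu_-(E_Kw(T_K))\ge d-c_pr
$$
on this set for all sufficiently small $K$. For such $K$, the matrix $E_K$ is also nonsingular.

Apply Lemma 4 to $(E',T,X)$ and fix a small nonsingular $K$ for which $T_K$ has simple eigenvalues. Proposition 3, applied to $(E_K,T_K,XK)$, gives $Q\in\mathcal Q_r$ and $C$ of degree less than $l$ with
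$$
[C^*Q^{-1}C]_-=KX^HE_K(zI-T_K)^{-1}XK.
$$

We have $[fG]_-=X^HE'(zI-T)^{-1}X$. By the Sherman–Morrison–Woodbury formula,
$$
S:=f\cdot\bigl(K^{-1}+[fG]_-\bigr)^{-1}=fK-f\,KX^HE'(zI-T_K)^{-1}XK.
$$
Hence $[S]_-=-[C^*Q^{-1}C]_-$. It follows that $R:=S+C^*Q^{-1}C$ is a Hermitian polynomial of degree $l$ with leading coefficient $K$, and so
$$
\hat Q:=\begin{bmatrix}R&C^*\\C&Q\end{bmatrix}\in\mathcal Q_{r+m}.
$$
The leading $m\times m$ block of $\hat Q^{-1}$ is $S^{-1}=G+Z/f$, where $Z$ is a matrix polynomial.

Choose a real polynomial $\phi$ with $\phi\equiv1\pmod\chi$ and $\phi\equiv0\pmod f$, and set $\hat C=\begin{bmatrix}\phi I_m\\0\end{bmatrix}$. Since $\chi G$ is a polynomial,
$$
[\hat C^*\hat Q^{-1}\hat C]_-=[\phi^2G+\phi^2Z/f]_-=G.
$$
Lemma 1 yields a model of dimension $m+(r+m)=3m+\rho(q)$. ∎

### 6.4 Deflation

Finally, we compare with (2) when $n(j)$ may be smaller than $mj$.

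**Corollary.** *Assume (1). Then $n_*(lj+1)\le n(j)+2m$. If $l=2$, then $n_*(2j+1)\le\max\{n(j),2m\}$.*

*Proof.* By Theorems 2 and 4, it suffices to show that $\rho(lj+1)\le n(j)-m$.

Since $H^{-1}$ is rational, the infinite sequence $(g_i)$ has finite Hankel rank. As in the proof of Lemma 3(b), it is realized by a regular controllable triple. For this triple, $d_a:=\dim\mathcal K_a=\operatorname{rank}\Gamma_{\infty,a}$. The increments of $d_a$ are nonincreasing, so $d_{b(j-1)}\le b\,d_{j-1}$ for $b\ge1$.

Let $\kappa=l(j-1)$. Projecting $T$ onto $\mathcal K_\kappa$ along any complement preserves the first $\kappa$ terms, so $\delta(g)\le d_\kappa\le l\,d_{j-1}$. Lemma 3(a) gives $\pi(wg)\le d_{\lceil\kappa/2\rceil}\le c_0d_{j-1}$ for all $w$. Hence $\rho(lj+1)\le d_{j-1}$.

Put $t=s-s_0$. The vector polynomials $u=\sum_{a<j}u_at^a$ with $\sum_a(-\mathcal M)^{j-1-a}\mathcal Ru_a=0$ form a space of dimension $mj-n(j)$. For each of them,
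$$
v:=\mathcal L(I+t\mathcal M)^{-1}\mathcal Ru
$$
is a polynomial of degree at most $j-2$. Moreover, $H^{-1}v$ equals $u$, or $su$ in the special second-order formulation. The map $u\mapsto v$ is thus injective, and $H^{-1}v$ has degree at most $l+j-2$.

Comparing the coefficients of $t^{l+j-1+i}$ gives $\sum_ag_{i+j-2-a}v_a=0$ for all $i\ge0$. The kernel of $\Gamma_{\infty,j-1}$ therefore has dimension at least $mj-n(j)$, and so $d_{j-1}\le n(j)-m$. ∎

## 7 Examples

Both examples have $l=2$, $m=1$, and $s_0=0$, and they can be checked by hand.

### 7.1 A mechanical system

Consider three coupled masses, with $B=[1\ \ 0\ \ 0]^T$ and
$$
P(s)=\begin{bmatrix}4+s+3s^2&-2&-1\\-2&2+2s+2s^2&0\\-1&0&1+s^2\end{bmatrix}.
$$
Then
$$
H(s)^{-1}=1+3s+4s^2-2s^3+s^4-s^6+2s^7-s^8+\cdots,
$$
so $(g_0,\dots,g_5)=(2,-1,0,1,-2,1)$. The first five terms satisfy $g_{i+2}=-2g_{i+1}-g_i$, but the sixth does not. Also, $\det\Gamma_{2,2}=-1$. Thus $\delta=2$ and $\sigma=0$ for $q=8$, while $\delta\ge3$ for $q=9$.

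By Theorem 2, a Padé model of dimension two matches exactly eight moments, whereas (2) guarantees four. Lemma 1 with $Q=(z+1)^2$ and $C=z+2$ gives
$$
\tilde P(s)=I+s\begin{bmatrix}3&1\\1&2\end{bmatrix}+s^2\begin{bmatrix}5&2\\2&1\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}1\\0\end{bmatrix}.
$$
Here all three coefficient matrices happen to be positive definite.

### 7.2 Loss of semidefiniteness

Let $P(s)=\operatorname{diag}(s+1,s+2)$, with $P_2=0$, and let $B=[1\ \ 1]^T$. Then
$$
H(s)^{-1}=\tfrac23+\tfrac59s-\tfrac1{27}s^2+\cdots.
$$
Every model of dimension one that matches three moments has $\tilde P_2<0$. The count in Theorem 1 therefore cannot be attained in general by projection, or by any other method that preserves semidefiniteness of the coefficients.

## 8 Concluding remarks

Under assumption (1), we have raised the guaranteed number of matched moments in dimension $mj$ from $2j$ to $lj+1$, and we have shown that this count is sharp. For an individual system, the attainable accuracy is governed by the Hankel ranks and signatures in (8). They determine the Padé order of second-order models of every dimension $n\ge2m$. For every order, they determine the least dimension up to $2m$ states, regardless of how many moments are matched.

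Three questions remain. First, we have not determined $n_*(q)$ exactly in all cases when $l\ge3$. Second, our models need not be stable or passive, and the example in Subsection 7.2 shows that the optimal counts change if semidefinite coefficients are required. Third, our constructions use explicit moments and exact arithmetic. A numerically stable implementation, perhaps based on a symmetric block Lanczos process for the sequence $(g_i)$, has yet to be developed.
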